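# Resolution limits of locally constructed scale-invariant memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scale-invariant memory assigns its nodes to past moments in a geometric progression of ratio $1+c$, and gives every node a rescaled copy of one averaging window. The standard constructions yield windows of relative width at least of order $\sqrt c$. We determine how far this can be improved, as $c\to0$, by linear mechanisms of fixed range on the infinite geometric axis. A local equation with $m+1$ terms forces a width of order at least $c^{1-1/m}$. A rate network with $m$ weights per node attains this order if the window may change sign, and a local equation with nine more terms attains it with a non-negative window. For rate networks with non-negative windows, the optimal width is of exact order $c^{2/3}\log^{1/6}(1/c)$ at every fixed range of two or more. It returns to $\sqrt c$ if the range is one or if the nodes receive no direct input.

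## I. Introduction

A network can hold the recent past as a spatial pattern, with each node reporting an average of the input around one past moment. When these moments form a geometric progression and all the averaging windows have the same shape, the memory is scale invariant, and its span grows exponentially with the number of nodes [1, 2]. Such memories have been built from approximately inverted Laplace transforms [1, 2], from cascades of leaky integrators [3], and from recurrent networks [4, 5].

Shankar [1] asked which windows a space-time local mechanism can generate. On a continuous axis, he argued that they are all combinations of a two step process: a Laplace transform followed by an approximate inversion of order $k$. He then discretized the axis with ratio $1+c$ and observed that this widens the window. However large $k$ is, the relative width stays at least of order $\sqrt c$. A window of relative width $\epsilon$ therefore costs of order $\epsilon^{-2}$ nodes per $e$-fold of time, although only about $1/\epsilon$ such windows fit side by side.

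Here we impose locality directly on the discrete axis and ask how much of this cost is necessary. We consider linear mechanisms of fixed size and range, exact scale invariance on the infinite axis, and small $\epsilon$. The optimal node densities, up to constant factors, are as follows.

| Mechanism | Window | Nodes per $e$-fold |
|---|---|---|
| Rate network of range 1, or without direct input | non-negative | $\epsilon^{-2}$ |
| Rate network of any fixed range $r\ge2$ | non-negative | $\epsilon^{-3/2}\log^{1/4}(1/\epsilon)$ |
| Local equation with $m+1$ terms and fixed range $r\ge\lfloor m/2\rfloor$ | any sign | $\epsilon^{-m/(m-1)}$ |

The central result is the second line. It is attained by a feedforward chain in which each node has one excitatory connection, one inhibitory connection and a very weak direct input. No further connections within a fixed range improve its order. All the lower bounds allow weights of any sign and size, tuned in any way to $c$.

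## II. Scale invariant windows on a discrete axis

Write $q=1+c=e^h$, so that there are $1/h\simeq1/c$ nodes per $e$-fold. Node $n\in\mathbb Z$ is assigned the lag $t_n=q^n$. Its activity in response to an input $f$ is

$$T_n(\tau)=\int_0^\infty f(\tau-t_nz)\,G(z)\,dz. \tag{1}$$

The *window* $G$ is a real function with $\int G=1$ and $\int(1+z)|G|<\infty$. Its *width* is

$$\epsilon(G)=\int_0^\infty|z-1|\,|G(z)|\,dz. \tag{2}$$

Thus $|T_n(\tau)-f(\tau-t_n)|\le\epsilon\,t_n\sup|f'|$. Throughout, $h$ is sufficiently small, and $C,\kappa$ denote positive constants that do not depend on $h$.

Two existing constructions set the benchmark. The first is the cascade

$$(1-q^{-1})\,t_n\dot T_n=T_{n-1}-T_n, \tag{3}$$

whose window is Lindeberg's time-causal limit kernel [3]. This is the density of a sum of independent exponential variables with means $(1-q^{-1})q^{-j}$, $j\ge0$. It has mean 1 and variance $\tanh(h/2)$, so $\epsilon\le\sqrt{h/2}$.

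The second is the discretized two step process. The derivative used in [2, eq. 18] is a convex combination of the forward and backward divided differences. On a geometric axis, its $k$-th power is therefore a positive combination of $k$-th divided differences. Applied to $e^{-st}$ and normalized, each of these gives the density of a sum of $k+1$ independent exponentials whose rates have ratio $q$.

Such a density has squared coefficient of variation at least $\tanh(h/2)$. It is also log-concave, so its mean absolute deviation about any point is at least a constant times its standard deviation. If its mean is $\mu$, then $\epsilon\ge\max(|\mu-1|,\kappa\mu\sqrt h)$. Hence every discretized two step window, and every convex combination of them, has $\epsilon\ge\kappa\sqrt h$.

## III. Limit on local mechanisms

We say that $G$ is generated by a *local mechanism of size $m$ and range $r$* if, for all smooth compactly supported inputs, the activities (1) satisfy

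$$\sum_{j\in J}\sum_{k=0}^{d_j}C_{jk}\,T^{[k]}_{n+j}(\tau)=\sum_kB_k\,f^{[k]}(\tau),\qquad \sum_{j\in J}(d_j+1)=m+1. \tag{4}$$

Here $J\subset\{-r,\dots,r\}$, square brackets denote time derivatives, the right side is a finite sum, and the $C_{jk}$ are not all zero. The coefficients may depend on $n$ and $h$. This is the discrete counterpart of the locality postulate in [1].

The basic example is a *rate network*,

$$t_n\dot T_n=-\sum_{|j|\le r}a_jT_{n+j}+\beta f, \tag{5}$$

with real weights $a_j$ and *direct input* $\beta$. With $m$ weights, counting $a_0$, it has size $m$. When $\beta=0$ the signal enters through the boundary condition $T_n\to f$ as $n\to-\infty$.

We call the network *dissipative* if $\sum_{n,j}a_jx_nx_{n+j}\ge0$ for all real square summable $x$. Its connections then never feed the energy $\sum t_nx_n^2$ of a disturbance.

**Theorem 1.** *Fix $m\ge2$ and $r$. Every window generated by a local mechanism of size $m$ and range $r$ has $\epsilon\ge\kappa h^{1-1/m}$.*

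*Proof.* Take $n=0$, $\tau=0$ and $f(-t)=\varphi(t)$ with $\varphi\in C_c^\infty(0,\infty)$. Equation (4) becomes

$$\int G(z)\,\mathcal L_z\varphi\,dz=0,\qquad \mathcal L_z\varphi=\sum_{j,k}c_{jk}\,\varphi^{(k)}(q^jz),\qquad c_{jk}=(-1)^kC_{jk}.$$

Put $\delta=h^{1/m}$ and $w=h/\delta=\delta^{m-1}$. List the points $q^j$, each repeated $d_j+1$ times, as $x_0,\dots,x_m$. Expand $\mathcal L_1$ in Newton's divided differences,

$$\mathcal L_1=\sum_{i=0}^m g_i\,w^i\,[x_0,\dots,x_i],$$

and scale the equation so that $\max_i|g_i|=g_{i_*}=1$.

Distinct points are at least $\kappa h$ apart, so the coefficient of $\varphi^{(k)}(q^j)$ in $[x_0,\dots,x_i]\varphi$ is $O(h^{k-i})$. Consequently

$$|c_{jk}|\,w^{-k}\le C\delta^{k-m}\le C/w\qquad(k\ge1). \tag{6}$$

Choose $\varphi(t)=\phi((t-1)/w)$, where $\phi\in C_c^\infty(-1,1)$ equals $u^{i_*}$ for $|u|\le\frac12$. Set $\psi(z)=\mathcal L_z\varphi$. Since $(x_i-1)/w=O(\delta)$, we have $\psi(1)=1+O(\delta)$. Moreover $\psi$ vanishes unless $|z-1|\le Cw$, and

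$$\psi(z)=\mathcal L_1[\varphi(z\,\cdot)]+\sum_{j}\sum_{k\ge1}c_{jk}(1-z^k)\,\varphi^{(k)}(q^jz).$$

The $z$-derivative of the first term is $\mathcal L_1[t\varphi'(zt)]$. This is $O(1/w)$, because the $i$-th derivative of $t\varphi'(zt)$ is $O(w^{-i-1})$. The derivative of the second term is $O(1/w)$ by (6). Hence

$$1+O(\delta)=\int\big(\psi(1)-\psi(z)\big)G(z)\,dz\le C\epsilon/w.\qquad\blacksquare$$

## IV. From weights to windows

To study rate networks we pass to logarithmic time. With $p=P+i\omega$, define

$$H(y)=e^yG(e^y),\qquad M(p)=\int z^pG(z)\,dz=\int e^{py}H(y)\,dy,\qquad A(p)=\sum_ja_je^{jhp}.$$

Dissipativity means $\operatorname{Re}A(i\omega)\ge0$. Equation (5) says that

$$\int\varphi'G=\sum_ja_j\int\varphi(q^jz)G(z)\,dz-\beta\varphi(0)\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R).$$

Applying this to cut-off versions of $z^p$ and of $1$, dominated convergence gives

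$$A(p)M(p)=p\,M(p-1)\quad(P=1),\qquad \beta=A(0). \tag{7}$$

Conversely, integration by parts shows that a smooth window is generated by (5) if

$$G'(z)=-\sum_ja_jq^{-j}G(q^{-j}z),\qquad G(0+)=\beta. \tag{8}$$

This is a pantograph equation [6], and (7) is its Mellin transform. Recursions like (7) are familiar from exponential functionals of Lévy processes [7].

For non-negative windows we shall also use the Cauchy–Schwarz bound

$$\epsilon^2\le\int(z-1)^2G=M(2)-2M(1)+1. \tag{9}$$

Equation (7) determines $M$ only up to a periodic factor. The first lemma shows that a mild bound removes this freedom. It uses Nörlund's summation formula [8], whose kernel is the probability density $\nu(t)=\frac\pi2\operatorname{sech}^2\pi t$.

**Lemma 1.** *Let $L$ be large, and let $\ell$ be analytic with $|\ell|\le1$ on $|p|\le4L$. Let $M$ be continuous on the rectangle $0\le P\le1$, $|\omega|\le L$, and analytic inside it. Suppose that $M(0)=1$, $|M|\le e^L$, and $M(p)=e^{\ell(p)}M(p-1)$ for $P=1$. Then $M$ continues analytically to $|p|\le L/2$, where*

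$$M=e^F,\qquad F(p)=\int_0^p\ell(t+\tfrac12)\,dt+O(1/L).$$

*Proof.* Let $\Phi(p)=\int_0^p\ell$. For $|P|,|\omega|\le L$ put

$$F_0(p)=\frac1{2\pi i}\int\Phi(\zeta)\,\frac{\pi^2}{\sin^2\pi(\zeta-p)}\,d\zeta .$$

The path runs horizontally from $-2iL$ to the line $\operatorname{Re}\zeta=P+\frac12$, up that line, and horizontally to $2iL$. Its endpoints are fixed, so $F_0$ is analytic. The residue at $\zeta=p$ gives $F_0(p)-F_0(p-1)=\ell(p)$.

The horizontal pieces are exponentially small in $L$. The vertical piece averages $\Phi(p+\frac12+it)$ against the even density $\nu$, and $|\Phi''|\le C/L$ there. Hence $F_0(p)=\Phi(p+\frac12)+O(1/L)$.

By Morera's theorem, $\Pi=Me^{-F_0}$ extends to an analytic function of period 1 on $|\omega|<L$. It is bounded by $Ce^{2L}$, so its $k$-th Fourier coefficient is at most $Ce^{2L-2\pi|k|L}$. Thus $\Pi(p)=\Pi(0)+O(e^{-L})$ for $|\omega|\le L/2$. Since $|\Pi(0)|\asymp1$, the lemma follows. $\blacksquare$

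The second lemma produces a window from any sufficiently damped set of weights.

**Lemma 2.** *Let $A(p)=\alpha(hp)/h$, where $\alpha(x)=\sum_{|j|\le r}\alpha_je^{jx}$ has bounded real coefficients, $\alpha(0)=0$ and $\alpha'(0)=1$. Suppose that, for a fixed $\theta\in(0,1)$,*

$$\operatorname{Re}\alpha(iy)\ge2\gamma(1-\cos y),\qquad h^{1-\theta}\le\gamma\le1 .$$

*Put $\sigma^2=\gamma h$, $D(\omega)=\min(\sigma^2\omega^2,\gamma|\omega|)$ and $\ell(p)=\log(p/A(p))$. Then the network with $\beta=0$ generates a smooth window satisfying*

$$|M(p)|\le Ce^{-\kappa D(\omega)}\quad(|P|\le5),\qquad |H(y)|\le C\sigma^{-1}e^{-5|y|}. \tag{10}$$

*For $|p|\le\kappa/h$ we have $M=e^F$, with*

$$F^{(k)}(p)=\ell^{(k-1)}(p+\tfrac12)+O(h^{k+1}),\qquad1\le k\le4. \tag{11}$$

*Proof.* First, $\operatorname{Re}A\ge P/2$ for $0\le P\le6$. When $h\omega$ is within a small fixed distance of $2\pi\mathbb Z$, this follows from $\operatorname{Re}\alpha'\ge\frac12$. Elsewhere it follows from $\operatorname{Re}\alpha\ge\kappa\gamma-Ch$.

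So $\ell=\log p-\log A$, with principal branches, is analytic inside this strip and has only logarithmic singularities on its left edge. With $\Phi=\int_0^p\ell$, define

$$F(p)=\int\Phi(p+\tfrac12+it)\,\nu(t)\,dt-\text{const},\qquad F(0)=0. \tag{12}$$

The constant is real, and it is bounded because $|\operatorname{Im}\ell|\le\pi$. The residue computation of Lemma 1 shows that $M=e^F$ satisfies the recursion in (7).

For $\omega>0$ we have

$$\operatorname{Im}\ell(i\omega)=\tfrac\pi2-\arg A(i\omega)\ge\frac{\operatorname{Re}A(i\omega)}{|A(i\omega)|}\ge0 .$$

This is at least $\kappa\sigma^2\omega$ for $\omega\le\pi/h$. Its mean over each period $2\pi/h$ is $\pi/2$, since $\arg A(i\omega)$ is odd and periodic. Integrating gives $\operatorname{Re}\Phi(i\omega)\le-\kappa D(\omega)$.

Moving horizontally across the strip increases $\operatorname{Re}\Phi$ by at most $C$ if $|\omega|\le\kappa/h$. For larger $|\omega|$ the increase is at most $C\log|\omega|$, because $|A|\ge P/2$. This is negligible against $D(\omega)\ge\kappa|\omega|^\theta$. Hence $\operatorname{Re}\Phi\le C-\kappa D(\omega)$ throughout the strip.

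Averaging in (12) gives the first bound in (10) for $0\le P\le5$. The identity $M(p-1)=M(p)A(p)/p$ extends it to $P\ge-5$, since $A(p)/p$ is bounded there. Mellin inversion now gives a real smooth window satisfying (8) and the second bound in (10). Finally, (11) follows from Lemma 1 with $L\asymp1/h$ and Cauchy's estimates. $\blacksquare$

The third lemma controls the sign of the window by the saddle point method.

**Lemma 3.** *(i) There is an absolute constant $\vartheta>0$ with the following property. Let $F$ be analytic near the segment $P+i[-\Omega,\Omega]$ and real on the real axis, with $v=F''(P)>0$. Suppose that $v\Omega^2\ge1/\vartheta$, and that $\operatorname{Re}F''\ge v/2$ and $|F'''|\le\vartheta v^{3/2}$ on the segment. Then for $y=F'(P)$,*

$$\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{F(p)-py}\,d\omega\ge\frac{e^{F(P)-Py}}{3\sqrt v}.$$

*(ii) In Lemma 2, suppose $F'(0)=o(\sigma)$ and $F''(0)\sim\sigma^2$. Let $g\to\infty$ and $g/\sigma\le\Omega=o(1/h)$. Suppose that $|\operatorname{Re}F''-\sigma^2|\le\sigma^2/4$ and $F'''=o(\sigma^3)$ on the rectangle $|P|\le g/\sigma$, $|\omega|\le\Omega$. Then $\sigma H(\sigma u)$ tends uniformly to the standard normal density, and $H\ge-Ch^{-1}e^{-\kappa g^2}$ everywhere.*

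*Proof.* (i) Substitute $\omega=\xi/\sqrt v$ and divide the integrand by $e^{F(P)-Py}$. The result is bounded by $e^{-\xi^2/4}$ and equals $\exp(-\xi^2/2+O(\vartheta|\xi|^3))$. Its integral is real and tends to $\sqrt{2\pi}$ as $\vartheta\to0$.

(ii) We have $M(i\xi/\sigma)\to e^{-\xi^2/2}$. Together with (10), this gives the normal limit.

For the lower bound, fix $y$ and let $E(p)=F(p)-py$. Let $P$ minimize the convex function $E$ on $[-g/\sigma,g/\sigma]$. Then $E\le0$ between $0$ and $P$. In the inversion integral along the imaginary axis, move the part $|\omega|\le\Omega$ to real part $P$.

The two horizontal pieces have integrands at most $e^{-3\sigma^2\Omega^2/8}$. The part $|\omega|>\Omega$ is at most $C\sigma^{-1}e^{-\kappa g^2}$ by (10). If $P$ is an interior point, the vertical piece is positive by (i). If $P$ is an endpoint, then $E(P)\le-3g^2/8$, and the vertical piece is at most $\Omega e^{-3g^2/8}$ in modulus. $\blacksquare$

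## V. Attaining the limit

**Theorem 2.** *Fix $m\ge2$.*

*(a) A dissipative rate network with $m$ weights and range $\lfloor m/2\rfloor$ generates a window, possibly of varying sign, with $\epsilon\le Ch^{1-1/m}$.*

*(b) A local mechanism of size at most $m+9$ and range at most $m+2$, first order in time, generates a non-negative window with $\epsilon\le Ch^{1-1/m}$.*

*Proof.* For $m=2$ use the cascade (3). For $m\ge3$ we use classical difference formulas for advection [9].

For odd $n=2s+1$, let $\Delta_n(x)=x+O(x^n)$ be the symbol of the central difference on the points $-s,\dots,s$. It is purely imaginary on the imaginary axis. Its coefficient of $e^{sx}$ is $(-1)^{s+1}b_s$, where $b_s=(s!)^2/(s\,(2s)!)$.

For even $n=2s$, put $\Delta_n=\Delta_{n+1}+b_s(2-2\cosh x)^s$, which cancels that coefficient. In both cases $\Delta_n$ uses $n$ consecutive points, equals $x+O(x^n)$, and has $\operatorname{Re}\Delta_n(iy)\ge0$. Lemma 2 therefore applies to

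$$\alpha(x)=\Delta_n(x)+\gamma(2-2\cosh x),\qquad\gamma=h^{1-2/m},\qquad\sigma=h^{1-1/m}.$$

(a) Take $n=m$. Since $h^{m-1}=\sigma^m$, for $|p|\le\kappa/h$ we have

$$|\ell(p)|\le C(\sigma^2|p|+h^{m-1}|p|^{m-1})\le C\sigma(1+\sigma|p|)^{m-1}.$$

Cauchy's estimate on discs of radius $1/\sigma$ gives the same bound for $\ell'$ with $\sigma^2$ as prefactor. By (10) and (11),

$$|M^{(k)}(p)|\le C\sigma^k(1+\sigma|\omega|)^{2m}e^{-\kappa D(\omega)}\qquad(k=0,1,2;\ P=0,1).$$

For $|\omega|\ge\kappa/h$ this follows directly from (10) and Cauchy's estimate, because the exponential absorbs any power of $\sigma$.

Parseval's identity gives $\|y^ke^{Py}H\|_2\le C\sigma^{k-1/2}$. Therefore

$$\int|y|\,e^{Py}|H|\le\big\|(\sigma+|y|)^{-1}\big\|_2\,\big\|(\sigma+|y|)^2e^{Py}H\big\|_2\le C\sigma .$$

As $|e^y-1|\le|y|(1+e^y)$, we obtain $\epsilon\le C\sigma$.

(b) Take $n=m+1$, $g=\log(1/h)$ and $\Omega=g/\sigma$. For $|p|\le4\Omega$,

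$$\ell(p)=\sigma^2p+O(\gamma|hp|^2+|hp|^m)=\sigma^2p+O(hg^m).$$

Since $hg^m=o(\sigma)$, Cauchy's estimates and (11) verify the hypotheses of Lemma 3(ii). So $H\ge1$ on $|y|\le h$, and the negative part of $H$ is smaller than every power of $h$. A weighted geometric mean of this bound and (10) gives $H(y)\ge-h^4e^{-4|y|}$.

We remove the negative part by a weak lateral spread of activity. Let

$$S(y)=\sum_{j\in\mathbb Z}e^{-3h|j|}H(y-jh).$$

A term with $|y-jh|\le h$ contributes at least $\frac12e^{-3|y|}$. All the negative terms together contribute at least $-Ch^3e^{-3|y|}$. Hence $H+h^3S\ge0$.

Normalize $H+h^3S$ to unit area, and call the resulting window $\tilde G$. For $|P|<3$ its transform is $\tilde M(p)=M(p)N(q^p)/Q(q^p)$, where

$$Q(u)=(1-e^{-3h}u)(1-e^{-3h}/u),\qquad N(u)=\text{const}\cdot\big(Q(u)+h^3(1-e^{-6h})\big).$$

For $p=1,2$ we have $N(q^p)/Q(q^p)=1+O(h^2)$ and $A(p)=p+O(\sigma^2)$. The recursion then gives $\tilde M(p)=1+O(\sigma^2)$ at these two points, so (9) gives $\epsilon(\tilde G)\le C\sigma$.

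Finally, for $-2<P<3$,

$$A(p)\,Q(q^p)N(q^{p-1})\,\tilde M(p)=N(q^p)Q(q^{p-1})\;p\,\tilde M(p-1).$$

Under Mellin inversion, $q^{jp}\tilde M(p)$ corresponds to $\tilde T_j$, and $-q^{j(p-1)}p\,\tilde M(p-1)$ to its time derivative. There is no input term, because $\tilde G(0+)=0$. This is an equation of the form (4), involving $m+5$ consecutive nodes and the first derivatives of five of them. $\blacksquare$

## VI. Non-negative windows in rate networks

The equation in Theorem 2(b) couples the time derivatives of neighboring nodes, as does the continuum equation in [1, eq. 9]. A rate network has no such coupling, and for it non-negativity is a much stronger constraint.

**Theorem 3.** *Fix $r\ge1$, and consider non-negative windows generated by rate networks (5) of range $r$.*

*(a) If $r=1$, or if $\beta=0$ is required, then $\inf\epsilon\asymp h^{1/2}$.*

*(b) If $r\ge2$ and $\beta$ is unrestricted, then $\inf\epsilon\asymp h^{2/3}\log^{1/6}(1/h)$.*

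*Both orders are attained by dissipative feedforward networks.*

The cascade (3) gives the upper bound in (a). We next construct the network for (b), and then prove both lower bounds.

### A. The construction

Let $K$ be a large constant, and set

$$\gamma=K\big(h\log(1/h)\big)^{1/3},\qquad\rho=\tfrac12-\gamma,\qquad\alpha(x)=(1-e^{-x})+\rho(1-e^{-x})^2 .$$

This is the second order backward difference with slight extra damping. We have

$$\operatorname{Re}\alpha(iy)=(1-\cos y)(1-2\rho\cos y)\ge2\gamma(1-\cos y).$$

Lemma 2 thus gives a window $G_0$, with $\sigma=K^{1/2}h^{2/3}\log^{1/6}(1/h)$. In this subsection $H$, $M$ and $F$ refer to $G_0$.

Write $\ell(p)=\lambda(hp)$. Then $\lambda'(0)=\gamma$, and for $x>0$,

$$\lambda'(x)=\frac1x-\frac1{e^x-1}-\frac{\rho}{(1+\rho)e^x-\rho}\ge\frac1{2+x}-\frac{2\rho}{2+x}=\frac{2\gamma}{2+x}. \tag{13}$$

Here we used $e^x-1\ge x+x^2/2$.

*The negative part of $G_0$ is tiny.* For $|p|\le2h^{-3/4}$, (11) gives

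$$\operatorname{Re}F''(p)=\sigma^2+O\big(h^2|P|+h^{3/2}\big),\qquad F'''(p)=O(h^2)=o(\sigma^3).$$

Also $F'(0)=O(\sigma^2)$. So Lemma 3(ii) applies with $\Omega=h^{-3/4}$ and $g/\sigma=\kappa_0\gamma/h$, for a small absolute constant $\kappa_0$.

Now $g^2=\kappa_0^2K^3\log(1/h)$, and the constants in that lemma do not depend on $K$. Fix $K$ so large that $H\ge-h^4$. Using this for $z\ge h$, and (10) for $z<h$, we obtain

$$G_0\ge-h^3. \tag{14}$$

*$G_0$ is positive at all long lags.* We show that $G_0(z)>0$ for $z\ge z_*:=e^{F'(0)}$.

By the maximum principle in the variable $e^{-x}$, we have $\operatorname{Re}A>0$ on the whole right half-plane. So (12) holds for all $P\ge0$.

The function $\operatorname{Im}\ell=\arg p-\arg A$ is bounded and harmonic in the first quadrant. Its boundary values are non-negative outside a discrete set, so it is non-negative. For $\omega\ge0$ it follows that

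$$\operatorname{Im}F'(P+i\omega)=\int_0^\infty\operatorname{Im}\ell(P+\tfrac12+it)\,\big[\nu(t-\omega)-\nu(t+\omega)\big]\,dt\ge0 .$$

Thus $|M(P+i\omega)|$ decreases with $|\omega|$.

Put $\Lambda=P+1/h$. On vertical lines, $\arg A$ is bounded, odd and $2\pi/h$-periodic, while $\arg p\ge\pi/4$ once $\omega\ge P$. Integrating $\operatorname{Im}\ell$ and averaging in (12) gives

$$|M(P+i\omega)|\le M(P)\,e^{C\Lambda-\pi|\omega|/4}. \tag{15}$$

Next, uniformly for $P\ge0$ and $|\omega|\le\Lambda^{3/4}$,

$$F''(P)=\ell'(P+\tfrac12)+O(\Lambda^{-3}),\qquad F'''(p)=O(\Lambda^{-2}),\qquad F''''(p)=O(\Lambda^{-3}).$$

For $P\le\kappa/h$ this follows from (11). For larger $P$ it follows by differentiating (12), since $|\ell^{(k)}|\le CP^{-k}$ along the whole vertical line for $1\le k\le3$.

By (13), $v=F''(P)$ satisfies $\kappa\gamma/\Lambda\le v\le C$. Also $\gamma^3\Lambda\ge K^3\log(1/h)$. Uniformly in $P$, we therefore have on this segment

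$$\operatorname{Re}F''=v+O(\Lambda^{-3/2})\ge v/2,\qquad F'''=o(v^{3/2}),\qquad v\Lambda^{3/2}\ge\kappa\Lambda^{1/6}.$$

Now invert $M$ along the line of real part $P$, at $y=F'(P)$. By Lemma 3(i), the part $|\omega|\le\Lambda^{3/4}$ contributes at least $\kappa M(P)e^{-Py}$. By monotonicity and (15), the rest is at most $C\Lambda e^{-\kappa\Lambda^{1/6}}M(P)e^{-Py}$ in modulus. So $H(F'(P))>0$ for every $P\ge0$. Since $F''\ge\kappa\gamma/\Lambda$ forces $F'(P)\to\infty$, the claim follows.

*A weak direct input removes the remaining negative part.* Let $\eta=h^2$ and define

$$G_1(z)=\frac{\eta}{M(\eta)}\int_0^\infty s^{\eta-1}G_0(z+s)\,ds. \tag{16}$$

Its transform is $B_\eta(p)M(p+\eta)/M(\eta)$, where

$$B_\eta(p)=\frac{\Gamma(p+1)\Gamma(1+\eta)}{\Gamma(p+1+\eta)}. \tag{17}$$

In particular $G_1$ has unit area.

Differentiating (16) shows that $G_1$ satisfies (8) with weights $a_jq^{j\eta}$, whose symbol is $A(p+\eta)$. It is therefore generated by the dissipative feedforward network

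$$h\,t_n\dot T_n=-\big(\tfrac32-\gamma\big)T_n+(2-2\gamma)q^{-\eta}\,T_{n-1}-\big(\tfrac12-\gamma\big)q^{-2\eta}\,T_{n-2}+hA(\eta)f. \tag{18}$$

Clearly $G_1(z)>0$ for $z\ge z_*$. The normal limit in Lemma 3(ii), with $G_0>0$ beyond $z_*$, gives $\int_{z_*}^2G_0\ge\frac13$. For $z<z_*$, (14) then bounds the integral in (16) below by

$$\tfrac12\cdot\tfrac13-h^3z_*^\eta/\eta\ \ge\ \tfrac16-2h>0 .$$

So $G_1$ is positive everywhere.

For $p=1,2$ we have $A(p+\eta)=p+O(\sigma^2)$, so the recursion shows that the first two moments of $G_1$ are $1+O(\sigma^2)$. By (9), $\epsilon(G_1)\le C\sigma$. This proves the upper bound in (b).

### B. The lower bounds

If either lower bound failed, there would be a sequence of networks with $h\to0$ along which $\epsilon$ divided by the claimed order tends to zero. In both cases $\epsilon=o(\sqrt h)$. We work along such a sequence, pass to subsequences freely, and let constants depend on the sequence.

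From (2) we have

$$|M(i\omega)-1|+|M(1+i\omega)-1|\le C(1+|\omega|)\,\epsilon . \tag{19}$$

*The scale set by the weights.* For $0\le b_0\le2$, let $V_{b_0}$ be the space of entire solutions of

$$\partial^2\prod_{0<|j|\le r}(\partial-jb_0)\,E=0 .$$

The maximum of $|E|$ on any fixed segment or disc is a norm on $V_{b_0}$. Solutions depend continuously on $b_0$ and on their initial data. Hence any two such norms are equivalent, uniformly in $b_0$.

By (7) and (19), the function $A(p)-p\in V_h$ is $O(\epsilon)$ on the segment $1+i[-1,1]$. It is therefore $O(\epsilon)$ on every fixed disc. So $A$ has a simple real zero $-\eta$ with $\eta=O(\epsilon)$, and

$$U(p)=\frac{A(p)}{p+\eta}\to1\quad\text{locally uniformly.}$$

If $\beta=0$, then $\eta=0$.

By periodicity of $A$, the function $U$ vanishes at $-\eta+2\pi i/h$. We can therefore define $L$ by

$$\max_{|p|\le4L}|U(p)-1|=\tfrac12,$$

and then $L\to\infty$ and $hL\le2$.

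The functions $(x+\eta/L)(U(Lx)-1)$ lie in $V_{hL}$, and their maxima on $|x|\le4$ tend to 2. A subsequence converges to a nonzero entire function. Hence $U(Lx)$ converges to a nonconstant function $U_*$ with $U_*(0)=1$. Setting $\ell=-\log U$, we get

$$\ell(Lx)\to\ell_*(x)=b\,x^{k-1}+O(x^k)\quad(|x|\le4),\qquad k\ge2,\quad b\in\mathbb R\setminus\{0\}. \tag{20}$$

*Non-negativity restricts $k$.* The factor (17) satisfies $B_\eta(p)/B_\eta(p-1)=p/(p+\eta)$. For $P\ge0$ and $|p|\le2L$,

$$\log B_\eta(p)=O(|\eta|\log L)=O(L^{-1/3}),$$

because $|\eta|\le C\sqrt h\le CL^{-1/2}$. Lemma 1 applies to $M/B_\eta$ and gives

$$\log M(p)=\int_0^p\ell(t+\tfrac12)\,dt+O(L^{-1/3})\qquad(P\ge0,\ |p|<L/2). \tag{21}$$

If $\beta=0$, this holds on the full disc.

Landau's theorem [10, Ch. II, §5] states that a finite endpoint of the real interval of convergence of the Laplace transform of a non-negative function is a singular point of the transform. So the integral defining $M$ converges wherever (21) holds, and there $|M(p)|\le M(P)$.

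Put $p=Lx$, take logarithms, divide by $L$, and pass to the limit. Then let $x\to0$ along the ray of angle $\phi$. The result is

$$b\cos k\phi\le b\cos^k\phi\qquad(|\phi|\le\pi/2). \tag{22}$$

Taking $\phi=\pi/k$ shows that $b>0$. Taking $\phi=2\pi/k$ excludes $k\ge4$.

If $k=2$, then (20) and (21) give $|M(i\sqrt L)|\to e^{-b/2}$. This contradicts (19), since $\epsilon\sqrt L\to0$. Hence $k=3$.

This proves the lower bound in (a), as follows. If $\beta=0$, then (22) holds for all angles, and it fails at $\phi=2\pi/3$. If $r=1$, then

$$\lim A(Lx)/L=xU_*(x)=x-bx^3+\cdots$$

solves $E'''=b_0^2E'$ with $b_0=\lim hL$. At $x=0$ this reads $-6b=b_0^2$, which is impossible for $b>0$.

*The logarithmic factor.* It remains to treat $k=3$ in case (b). Define real numbers $\mu$, $w$ and $s$ by

$$\mu=\ell(\tfrac12),\qquad w^3=\tfrac12\ell''(\tfrac12)\sim bL^{-2},\qquad s=\frac{\ell'(\frac12)}{2w^2}.$$

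If $Z$ has density $G$, then $(\mu-\log Z)/w$ has characteristic function $\chi(\xi)=e^{i\mu\xi/w}M(-i\xi/w)$. Expanding (21) and using $\ell'''=O(L^{-3})$, we find

$$\chi(\xi)=\exp\big(-s\xi^2+i\xi^3/3+O(L^{-1/6})\big)\qquad(|\xi|\le L^{1/24}). \tag{23}$$

Since $|\chi(1)|\le1$, the number $s_1=s+1$ is eventually at least $\frac12$.

The function $\chi(\xi)e^{-\xi^2}$ is the characteristic function of a probability density. For every real $y$ we therefore have

$$0\le\frac1{2\pi}\int\chi(\xi)e^{-\xi^2+i\xi y}d\xi=\frac1{2\pi}\int e^{i\xi^3/3-s_1\xi^2+i\xi y}d\xi+O(L^{-1/6}),$$

with an error uniform in $y$. The substitution $\xi=\zeta-is_1$ shows that the main term on the right equals

$$e^{2s_1^3/3+s_1y}\operatorname{Ai}(y+s_1^2).$$

The Airy function is negative at $-3$. Taking $y=-3-s_1^2$ gives $e^{-s_1^3/3-3s_1}\le CL^{-1/6}$, and hence $s\ge\kappa\log^{1/3}L$.

Finally, (23) gives $|\chi(s^{-1/2})|\to1/e$. By (19) and $L\le2/h$,

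$$\epsilon\ge\kappa\,w\sqrt s\ge\kappa L^{-2/3}\log^{1/6}L\ge\kappa\,h^{2/3}\log^{1/6}(1/h).$$

This contradicts the choice of the sequence and completes the proof of Theorem 3. $\blacksquare$

## VII. Discussion and Conclusion

On a discrete axis, the two step process of [1, 2] and the cascade of [3] both stop at a width of order $\sqrt c$. Lindeberg's classification [3] singles out cascades by requiring that smoothing never create new extrema. Requiring only a non-negative window leaves room for the sharper network (18). Liu and Howard [4] characterized scale-invariant recurrent networks through their eigenvalues and eigenvectors, and the present results add the resolution available to such networks when their connections are local. Without locality, non-negative exponential sums much sharper than gamma kernels are known as concentrated matrix-exponential densities (see [11]).

Several ideas used here come from the numerical analysis of advection. The exponent $1-1/m$ is the familiar rate at which a fixed scheme of order $m-1$ smears a front on a uniform grid [12]. Theorem 1 shows that on a geometric axis it cannot be beaten by tuning the coefficients to the grid, by using higher time derivatives, or by giving up stability.

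Godunov's theorem [13] limits linear schemes that preserve positivity for all initial data to first order. A memory needs a non-negative response only to its own input, and this is why (18) can pass that limit. It then meets a second order barrier reminiscent of Dahlquist's [14]. The step leading to (22) is a one-sided version of the ridge argument behind Marcinkiewicz's theorem [15] and its quantitative forms [16, 17]. The direct input places a pole of $M$ at $p=-1$, which is what confines that argument to one side.

Our non-negative windows were all estimated through (9). Theorems 2(b) and 3 therefore also hold with the root mean square deviation in place of (2). The results are asymptotic in $c$, and the constants have not been optimized. They assume exact scale invariance, and we have not analyzed the end effects of cutting the axis to finitely many nodes.

Within this setting, no local mechanism of fixed size and range reaches $1/\epsilon$ nodes per $e$-fold. Every exponent above 1 can be reached, even with non-negative windows. For rate networks with non-negative windows the optimal density is $\epsilon^{-3/2}\log^{1/4}(1/\epsilon)$, and two connections per node with a weak direct input achieve it.
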